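# Embedding Methods and the Dual Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the proportion of entries of a random $N\times n$ sign matrix that can be reproduced by a Lipschitz image of a function class $H$. The bound strengthens a theorem of Mendelson. The entropy of $n$-tuples of points is replaced by the dual shattering dimension and the entropy of $d$-tuples, where $d$ is the shattering dimension of $H$. Every term of the bound is necessary. For linear functionals on any normed space of dimension at most $\max\{N,n\}$ the entropy disappears, and we obtain a criterion that is necessary and sufficient up to constants. This settles Mendelson's problem of removing the logarithm from the condition $N\gtrsim n\log n$: it cannot be removed for $\ell_p^n$ when $2<p<\infty$.

## 1 Introduction

This article asks how many classification problems a fixed class of real-valued functions can express. Let $H$ be a nonempty class of functions from a set $\Omega$ to $[-1,1]$. A problem with $N$ concepts and $n$ instances is a matrix $A=(a_{ij})\in\{-1,1\}^{N\times n}$. It is *represented in $H$ with constant $L$* if $a_{ij}=\phi(h_i(x_j))$ for some $h_i\in H$, $x_j\in\Omega$ and $L$-Lipschitz $\phi:\mathbb R\to\mathbb R$. For example, a kernel method with margin $1/L$ gives such a representation, with $H$ and $\Omega$ the unit ball of a Hilbert space. We also allow errors.

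**Definition 1.** *The agreement of $A$ with $H$ is*
$$\operatorname{agr}_L(A)=\max\frac1{Nn}\big|\{(i,j):\phi(h_i(x_j))=a_{ij}\}\big|,$$
*the maximum being over all $h_i$, $x_j$ and $\phi$ as above. A subset of $\{-1,1\}^n$, listed as the rows of a matrix, is $(L,\delta)$ weakly represented if one choice of $h_i,x_j,\phi$ reproduces at least $\delta n$ entries of every row.*

A constant $\phi$ already achieves agreement $1/2$, which leads to the following question.

**Question 1.** *For which $H$, $N$, $n$ and $L$ is the agreement of a uniformly random sign matrix noticeably larger than $1/2$?*

For margins in Hilbert space, strong negative results are due to Ben-David, Eiron and Simon [5] and to Linial, Mendelson, Schechtman and Shraibman [9]. Mendelson treated arbitrary Lipschitz functions, first in normed spaces [10] and then for general classes [11, 12]. More recently, Ashlagi, Livni, Moran and Waknine [4] constructed a particular learnable class that embeds in no learnable Banach space. To our knowledge, the main theorem of [11, 12] is still the best general answer to Question 1. It uses a dimension introduced by Pajor [13], and we need the dual of that dimension as well.

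**Definition 2.** *A finite set $S\subset\Omega$ is $\varepsilon$-shattered by $H$ if there are $V_+,V_-\subset\mathbb R$, at distance at least $\varepsilon$, such that for each $\sigma\in\{+,-\}^S$ some $h\in H$ satisfies $h(x)\in V_{\sigma(x)}$ for all $x\in S$. Let $P(H,\varepsilon)$ be the supremum of the sizes of such sets. Let $P^*(H,\varepsilon)$ be the same quantity for the dual class, which consists of the functions $h\mapsto h(x)$ on $H$, for $x\in\Omega$.*

Write $\mathcal N(\varepsilon,\Omega^k)$ for the least number of open $\varepsilon$-balls that cover $\Omega^k$ in the pseudometric
$$\rho_k(u,v)=\sup_{h\in H}\frac1k\sum_{j=1}^k|h(u_j)-h(v_j)|.$$
Mendelson's theorem [11, Theorem 1] assumes that $\delta>1/2$, $n\ge n_0(\delta)$ and
$$P(H,c/L)\le c(\delta)n,\qquad Nn\ge C(\delta)\max\{L,\ \log\mathcal N(c'(\delta)/L,\Omega^n)\}.\tag{1.1}$$
It concludes that at most a fraction $\exp(-c''(\delta)Nn)$ of the $N$-element subsets of the cube are $(L,\delta)$ weakly represented. Our main result shows that one need not pay for the positions of all $n$ points.

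**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $L>0$ and $0<\eta\le1/2$. Let $d\ge\max\{1,P(H,c_0/L)\}$ and $d^*\ge P^*(H,c_0/L)$ be integers, and put $E=\log\mathcal N(c_0\eta/L,\Omega^d)$. If*
$$\eta^2\ge C_0\left(\frac dn+\frac{d^*}N+\frac L{Nn}+\frac{E\log^4(1/\eta)}{Nn}\right),\tag{1.2}$$
*then a uniformly random $A\in\{-1,1\}^{N\times n}$ satisfies*
$$\Pr\big(\operatorname{agr}_L(A)\ge\tfrac12+\eta\big)\le\exp(-c_0\eta^2Nn).\tag{1.3}$$
*If $N\le 2^n$, the same bound holds for the fraction of $N$-element subsets of $\{-1,1\}^n$ that are $(L,\frac12+\eta)$ weakly represented.*

In Section 2.4 we show that (1.1), with suitable constants, implies (1.2). The new condition can allow $N$ to be smaller by a factor of order $n$. We also show that each of the four terms in (1.2) has the optimal order, including its dependence on $\eta$, except possibly for the factor $\log^4(1/\eta)$.

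Those examples show optimality over all classes. For normed spaces we obtain a statement that is optimal for each individual space.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $X$ be a real normed space with $1\le\dim X\le\max\{N,n\}$, and let $H=B_{X^*}$ act on $\Omega=B_X$. Let $L>0$, $0<\eta\le1/2$ and $\kappa=c\eta^2/\log^4(1/\eta)$. Then either (1.3) holds, or every $\lfloor\kappa N\rfloor\times\lfloor\kappa n\rfloor$ sign matrix is represented, without errors, with constant $CL$.*

Thus a space that has a fixed advantage over guessing on typical problems solves all problems of proportional size exactly. In Section 3 we identify the threshold for $N$ in $n$-dimensional spaces as the dual dimension, and we compute it for $\ell_p^n$.

Throughout, $c$ and $C$ denote positive absolute constants, not always the same ones. Dependence on parameters is shown in parentheses. We put
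$$\theta=1/16,\qquad\lambda(\alpha)=\log^2(e/\alpha).$$
If $\psi$ is $L$-Lipschitz, taking preimages of $V_+$ and $V_-$ shows that $P(\psi\circ H,\varepsilon)\le P(H,\varepsilon/L)$, and likewise for $P^*$. We use this without further comment.

## 2 Proof of Theorem 1

As in [11], we discretize $\phi$ and count. The difference is that we record only a sample of about $d$ of the points $x_j$. This sample determines a net of functions that is accurate on most of the $n$ points. We replace each $h_i$ by a member of that net. Once the $N$ functions are fixed, each point can be described with about $d^*$ bits. The use of primal and dual nets is familiar from communication complexity [7]. Here the distribution of the points is not given in advance, and the sample pays for describing it.

### 2.1 Nets and Samples

The three lemmas of this subsection are variants of known results, proved here in the form we need. In all of them $G$ is a class of $[-1,1]$-valued functions with $P(G,\theta)\le d$.

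The first uses the disambiguation argument of Alon, Hanneke, Holzman and Moran [2]. See [1, 3, 14] for related entropy bounds.

**Lemma 1.** *Let $1\le d\le k$ and let $z_1,\dots,z_k$ be points. Then $G$ can be partitioned into at most $\exp(Cd\log^2(ek/d))$ parts so that two functions in the same part differ by at most $2\theta$ at every $z_j$.*

**Proof.** Fix an integer $r$ with $-1\le r\theta<1$. Associate with $g\in G$ a word $p\in\{-1,1,*\}^k$, where $p(j)=1$ if $g(z_j)\ge(r+1)\theta$, $p(j)=-1$ if $g(z_j)\le r\theta$, and $p(j)=*$ otherwise. Let $\mathcal P$ be the set of these words.

For $\mathcal Q\subset\mathcal P$, let $s(\mathcal Q)$ count the sets of coordinates on which $\mathcal Q$ realizes all sign patterns. Then $s(\emptyset)=0$, every nonempty $\mathcal Q$ has $s(\mathcal Q)\ge1$, and $s(\mathcal P)\le(ek/d)^d$. If $\mathcal Q_\pm=\{p\in\mathcal Q:p(j)=\pm1\}$, then
$$s(\mathcal Q)\ge s(\mathcal Q_+)+s(\mathcal Q_-).$$
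Indeed, no set counted on the right contains $j$, and if $S$ is counted twice there, then both $S$ and $S\cup\{j\}$ are counted on the left.

Given $p$, start with $\mathcal Q=\mathcal P$ and scan $j=1,\dots,k$. Predict the sign for which $s(\mathcal Q_\pm)$ is larger, choosing $+$ in case of a tie. If $p(j)$ is the opposite sign, call $j$ a mistake, output $p(j)$, and replace $\mathcal Q$ by $\mathcal Q_{p(j)}$. Otherwise output the prediction and keep $\mathcal Q$.

The output agrees with $p$ wherever $p\ne*$, and it is determined by the set of mistakes. Each mistake at least halves $s(\mathcal Q)$, and $p$ stays in $\mathcal Q$. So there are at most $b=d\log_2(ek/d)$ mistakes, and at most $\sum_{i\le b}\binom ki\le(ek/d)^b$ outputs.

Partition $G$ according to the outputs for all 32 values of $r$. If $g(z_j)-g'(z_j)>2\theta$, the outputs differ at coordinate $j$ for $r=\lceil g'(z_j)/\theta\rceil$. ∎

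Next we apply Dudley's extraction argument [6].

**Lemma 2.** *Let $d\ge0$ and $0<\alpha\le1$, and let $\mu$ be a probability measure for which the functions in $G$ are measurable. There is $G'\subset G$ with $\log|G'|\le Cd\lambda(\alpha)$ such that each $g\in G$ has some $g'\in G'$ with $\mu(|g-g'|>2\theta)\le\alpha$.*

**Proof.** If $d=0$, any two functions differ everywhere by less than $\theta$, and one function suffices. Let $d\ge1$, and consider a family of $e^{td}$ functions, $t\ge1$, in which every pair satisfies $\mu(|g-g'|>2\theta)>\alpha$.

Sample $k=\lceil2td/\alpha\rceil$ points from $\mu$. With probability at least $1-\frac12e^{2td-\alpha k}>0$, every pair differs by more than $2\theta$ at some sample point. Lemma 1 then gives $t\le C\log^2(3et/\alpha)$, and hence $t\le C\lambda(\alpha)$. Take for $G'$ a maximal family with the above pairwise property. ∎

The last lemma is a double-sample argument in the manner of Vapnik and Chervonenkis [15]. We write $\mu_k$ for the empirical measure of $k$ independent points with law $\mu$.

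**Lemma 3.** *Assume that $G$ is finite or that $\mu$ has finite support. Let $d\ge1$, $t\ge0$, $0<\beta\le1$ and $k\ge C_1d\lambda(\beta)/\beta$, where $C_1$ is a large absolute constant. With probability at least $1/2$, every $f=|g-g'|$ with $g,g'\in G$ satisfies:*

*(a) if $\mu_k(f>t)\le\beta$, then $\mu(f>t+8\theta)\le8\beta$;*

*(b) if $\mu(f>t)\le\beta$, then $\mu_k(f>t+8\theta)\le8\beta$.*

**Proof.** Let $\mu_k'$ be an independent copy of $\mu_k$, and put
$$q(b)=\Pr\big(\exists f:\ \mu_k(f>t)\le b,\ \ \mu_k'(f>t+8\theta)\ge4b\big).$$
If $f$ violates (a), then by Chebyshev's inequality $\mu'_k(f>t+8\theta)\ge4\beta$ with conditional probability at least $1/2$. If $f$ violates (b), then by Markov's inequality $\mu'_k(f>t)\le2\beta$ with conditional probability at least $1/2$. The failure probability is therefore at most $2q(\beta)+2q(2\beta)$.

To estimate $q(b)$, fix the $2k$ points. Independently for each $j$, exchange the $j$-th points of the two samples with probability $1/2$. By Lemma 1, there are at most $\exp(Cd\log^2(2ek/d))$ functions $\bar f$ such that each $f$ is within $4\theta$ of one of them at all $2k$ points.

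If $f$ witnesses the event, the set $\{\bar f>t+4\theta\}$ contains $U\le bk$ terms of the first sample and $U'\ge4bk$ terms of the second. Thus $U+U'\ge4bk$ and $U'-U\ge\frac35(U+U')$. For fixed $\bar f$, the sum $U+U'$ is unaffected by the exchanges, while $U'-U$ is a sum of at most $U+U'$ independent signs. Hoeffding's inequality gives
$$q(b)\le\exp\big(Cd\log^2(2ek/d)-bk/2\big).$$
This is at most $1/8$ when $b\ge\beta$ and $C_1$ is large. ∎

From now on let $k(\alpha)=d\lceil C_2\lambda(\alpha)/\alpha\rceil$. The absolute constant $C_2\ge1$ is chosen so that Lemma 3 applies with $k=k(\alpha)$ whenever $\alpha/16\le\beta\le1$.

### 2.2 Covering the Matrices

Call $u,v\in\Omega^k$ *$(\tau,\alpha)$-close* if, for each $h\in H$, the inequality $|h(u_j)-h(v_j)|\le\tau$ fails for at most $\alpha k$ indices $j$. Let $M_k(\tau,\alpha)$ be the least size of a set $Y\subset\Omega^k$ such that each element of $\Omega^k$ is $(\tau,\alpha)$-close to one of $Y$. Markov's inequality and concatenation of covers give
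$$M_k(\tau,\alpha)\le\mathcal N(\tau\alpha,\Omega^k)\le\mathcal N(\tau\alpha,\Omega^d)^{k/d}\quad\text{if }d\text{ divides }k.\tag{2.1}$$
A *conflict* between a real array $Z$ and a sign array $B$ is a position at which $Z=-B$.

**Theorem 2.** *Let $d\ge\max\{1,P(H,\theta/L)\}$ and $d^*\ge P^*(H,\theta/L)$ be integers, let $0<\alpha\le1/25$, and put $k=k(\alpha)$. There is a family $\mathcal B\subset\{-1,1\}^{N\times n}$ with*
$$\log|\mathcal B|\le\log M_k(\theta/L,\alpha)+CL+C\lambda(\alpha)(Nd+nd^*)$$
*such that every matrix $(\phi(h_i(x_j)))$, with $\phi$ being $L$-Lipschitz, has at most $25\alpha Nn$ conflicts with some member of $\mathcal B$.*

**Proof.** Truncating $\phi$ removes no conflicts, so we may assume that $\phi$ maps $[-1,1]$ into itself. The $L$-Lipschitz functions of this kind contain a $\theta$-net $\Phi$ in the supremum norm with $\log|\Phi|\le C(1+L)$. To see this, record their values, rounded to multiples of $\theta/4$, on a grid of mesh at most $\theta/(4L)$. Each recorded value leaves boundedly many possibilities for the next. Keep one function for each record.

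Let $Y$ attain $M_k(\theta/L,\alpha)$. We define $\mathcal B$ by making the following choices in all possible ways.

1. Choose $\psi\in\Phi$ and $y\in Y$. Put $G=\psi\circ H$, so that $P(G,\theta)\le d$. Fix the net $G_y\subset G$ that Lemma 2 provides for the empirical measure of $y$.
2. Choose $g_1',\dots,g_N'\in G_y$. The class $W=\{i\mapsto g_i'(x):x\in\Omega\}$ on $\{1,\dots,N\}$ satisfies $P(W,\theta)\le d^*$. Fix the net $W'\subset W$ that Lemma 2 provides for the uniform measure.
3. Choose $w_1,\dots,w_n\in W'$, and put the matrix $(\operatorname{sign}w_j(i))$ in $\mathcal B$, where $\operatorname{sign}0=1$.

Since $Nd\ge1$, the number of choices obeys the stated bound.

Now let $\phi$, $h_i$ and $x_j$ be given. Take $\psi\in\Phi$ within $\theta$ of $\phi$, and put $g_i=\psi\circ h_i$. Apply Lemma 3 to $G$ and the empirical measure of $x_1,\dots,x_n$, with $t=4\theta$ and $\beta=3\alpha$. This gives a sample $z\in\Omega^k$ for which (a) holds. Take $y\in Y$ that is $(\theta/L,\alpha)$-close to $z$, and let $g'_i\in G_y$ be the approximation of $g_i$.

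For each $i$, each of the inequalities
$$|g_i(z_s)-g_i(y_s)|\le\theta,\qquad|g_i(y_s)-g_i'(y_s)|\le2\theta,\qquad|g_i'(y_s)-g_i'(z_s)|\le\theta$$
fails for at most $\alpha k$ indices $s$. By (a), $|g_i(x_j)-g_i'(x_j)|\le12\theta$ for all but $24\alpha n$ indices $j$.

For each $j$, take $w_j\in W'$ with $|w_j(i)-g_i'(x_j)|\le2\theta$ for all but $\alpha N$ indices $i$. Outside at most $25\alpha Nn$ positions,
$$|\phi(h_i(x_j))-w_j(i)|\le15\theta<1,$$
and a position where this holds is not a conflict. ∎

### 2.3 Chaining

For fixed $\eta$, a union bound over $\mathcal B$ would finish the proof. To get the right dependence on $\eta$ we use all scales $\alpha$ together. The difficulty is that two sign matrices can be far apart although both have few conflicts with the same real matrix. Zou [16], building on [3], overcame this for partial concept classes by constructing real-valued approximations. We instead stop the chain at its first long step.

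**Lemma 4.** *Let $\mathcal Z\subset\mathbb R^D$ and $0\le e_0\le\dots\le e_R$. For $0\le r\le R$, let $\mathcal B_r\subset\{-1,1\}^D$ satisfy $\log|\mathcal B_r|\le e_r$, and suppose that each $Z\in\mathcal Z$ has at most $2^{-r}D$ conflicts with some member of $\mathcal B_r$. Let $A$ be uniform in $\{-1,1\}^D$, and let $u\ge1$. With probability at least $1-e^{-u}$, every $Z\in\mathcal Z$ satisfies*
$$|\{j:Z(j)=A(j)\}|\le\frac D2+2^{-R}D+8\sum_{r=0}^R\sqrt{2^{-r}D(e_r+r+u)}.$$

**Proof.** Put $s_r=e_r+r+u$ and $a(Z)=|\{j:Z(j)=A(j)\}|$. By Hoeffding's inequality, the following hold outside an event of probability at most $\sum_{r\ge0}e^{-2r-2u}\le e^{-u}$.

- Every $B\in\mathcal B_0$ has $a(B)\le D/2+\sqrt{Ds_0}$.
- If $B\in\mathcal B_{r-1}$ and $B'\in\mathcal B_r$ differ in $\Delta$ positions, then $A=B'$ in at most $\Delta/2+\sqrt{\Delta s_r}$ of those positions.

Fix $Z$, let $B_r\in\mathcal B_r$ be its approximations, and let $\Delta_r$ be the Hamming distance between $B_{r-1}$ and $B_r$. Call step $r$ *short* if $\Delta_r\le16\cdot2^{-r}D$. A short step satisfies
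$$a(B_r)-a(B_{r-1})\le2\sqrt{\Delta_rs_r}\le8\sqrt{2^{-r}Ds_r}.$$
If all steps are short, the claim follows from $a(Z)\le a(B_R)+2^{-R}D$.

Otherwise let $r$ be the first step that is not short. It suffices to show that
$$a(Z)\le a(B_{r-1})+2\sqrt{2^{-r}Ds_r}.$$
If $s_r>2^{-r}D$, this follows from $a(Z)\le a(B_{r-1})+2\cdot2^{-r}D$.

If $s_r\le2^{-r}D$, then $\sqrt{\Delta_rs_r}\le\Delta_r/4$. Hence $A=B_{r-1}\ne B_r$ in at least $\Delta_r/4\ge4\cdot2^{-r}D$ positions. Wherever $Z=A$, either $A=B_{r-1}=B_r$, or $Z$ has a conflict with $B_{r-1}$ or $B_r$. Therefore
$$a(Z)\le a(B_{r-1})-4\cdot2^{-r}D+3\cdot2^{-r}D\le a(B_{r-1}).\qquad∎$$

**Proof of Theorem 1.** Take $c_0=10^{-5}$. By (2.1),
$$\log M_{k(\alpha)}(\theta/L,\alpha)\le C\lambda(\alpha)\Big(\frac E\alpha+nd^*\Big)\quad\text{for }\frac\eta{100}\le\alpha\le\frac1{25}.\tag{2.2}$$
The term $nd^*$ is not needed here, and is included for Section 3. The definition of $E$ will be used only through (2.2).

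Let $R$ be the least integer with $2^{-R}\le\eta/2$. For $0\le r\le R$, apply Theorem 2 with $\alpha=2^{-r}/25\ge\eta/100$. The resulting families satisfy the hypothesis of Lemma 4 for the set of all matrices $(\phi(h_i(x_j)))$, with $D=Nn$ and
$$e_r=CL+C(r+1)^2(Nd+nd^*+2^rE).$$
Put $u=c_0\eta^2Nn$. By (1.2), $u\ge c_0C_0$, which is at least $1$ for large $C_0$. With probability at least $1-e^{-u}$,
$$\operatorname{agr}_L(A)\le\frac12+\frac\eta2+28\sqrt{c_0}\,\eta+C\sqrt{\frac dn+\frac{d^*}N+\frac L{Nn}}+C(R+1)^2\sqrt{\frac E{Nn}}.$$
Here $28\sqrt{c_0}<1/10$ and $R+1\le C\log(1/\eta)$. For large $C_0$, condition (1.2) makes the right side smaller than $1/2+\eta$. This proves (1.3).

For the last assertion, complete the set of distinct rows of $A$ to an $N$-element set by adding uniformly random new points of the cube. The resulting set is uniformly distributed. If it is $(L,\frac12+\eta)$ weakly represented, then $\operatorname{agr}_L(A)\ge\frac12+\eta$. ∎

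### 2.4 Comparison and Sharpness

We use the standard fact that $\{-1,1\}^s$ contains at least $e^{s/8}$ points with mutual Hamming distances at least $s/4$.

**Lemma 5.** *For $1\le d\le n$ and $\varepsilon>0$,*
$$\mathcal N(4\varepsilon,\Omega^d)\le\mathcal N(\varepsilon,\Omega^n),\qquad nP^*(H,8\varepsilon)\le8\log\mathcal N(\varepsilon,\Omega^n).$$

**Proof.** Map $\Omega^d$ into $\Omega^n$ by repeating each tuple $\lfloor n/d\rfloor$ times and padding with a fixed point. Distances shrink by at most a factor of two, which gives the first inequality.

If $s$ functions are $8\varepsilon$-shattered by the dual class, each $s\times n$ sign matrix is realized by a point of $\Omega^n$. Matrices that differ in at least $sn/4$ entries give points at distance at least $2\varepsilon$. Hence $\mathcal N(\varepsilon,\Omega^n)\ge e^{sn/8}$. ∎

Take $\eta=\delta-1/2$, $\varepsilon=c_0\eta/(8L)$ and the least admissible $d$ and $d^*$. Lemma 5 shows that (1.1), with suitable constants, implies (1.2). So Theorem 1 contains Mendelson's theorem.

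The converse implication fails. Let $H$ consist of the indicators of the points of a finite set $\Omega$, and let $L=n$. Distinct points of $\Omega^n$ are at least $1/n$ apart, so (1.1) requires $N\gtrsim\log|\Omega|$. In (1.2) we can take $d=d^*=1$, and for fixed $\eta$ the requirement is only $N\gtrsim1+n^{-1}\log|\Omega|$.

We turn to sharpness. In the next statement $d$ and $d^*$ have their least admissible values.

**Proposition 1.** *Let $N,n\ge2$. For each of the following sets of bounds there is a class that satisfies them and represents every $N\times n$ sign matrix with constant $L$.*

*(a) $L=1$, $d\le n$, $d^*\le\log_2n$ and $E\le n\log n$.*

*(b) $L=1$, $d\le\log_2N$, $d^*\le N$ and $E\le N\log N$.*

*(c) $L=2Nn$, $d\le\log_2N$, $d^*\le\log_2n$ and $E\le\log_2N\cdot\log n$.*

*(d) $L=1$, $d\le2t$, $d^*\le1+\log_2n$, $|\Omega|\le2^{3Nn/t}$ and $E\le5Nn$. Here $t$ is any integer with $\log_2N\le t\le n$, and we assume $N\ge\log_2n$.*

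**Proof.** At every scale, $P\le\log_2|H|$ and $P^*\le\log_2|\Omega|$. Also $E\le d\log|\Omega|$. For (a), take all sign functions on $n$ points. For (b), take the $N$ coordinate functions on $\{-1,1\}^N$. For (c), take the $N$ functions $h_i(j)=((i-1)n+j)/(Nn)$ on $\{1,\dots,n\}$. Their values are $1/(Nn)$-separated, so $\phi$ can assign signs to them arbitrarily.

For (d) we use a Reed–Solomon code. Let $q$ be the least power of two with $q\ge2^{Nn/t}$. Since $2^{Nn/t}\ge2^N\ge n$, we can fix distinct $\zeta_1,\dots,\zeta_n\in\mathbb F_q$. Since $q^t\ge2^{Nn}$, we can assign to the sign matrices $A$ distinct polynomials $f_A$ of degree less than $t$.

Let $\Omega=\{1,\dots,n\}\times\mathbb F_q$, so that $|\Omega|\le2^{3Nn/t}$. Define $h_{A,i}$ to equal $a_{ij}$ at $(j,f_A(\zeta_j))$ for each $j$, and $-1$ elsewhere. These functions represent every $A$.

Suppose that $s\ge t$ points are shattered, and fix $t$ of them. At least $2^{s-t}$ functions equal $1$ at these $t$ points. They all come from the same $A$, because $t$ values determine $f_A$. Hence $s\le t+\log_2N\le2t$. Dually, each function equals $1$ at no more than $n$ points, so $s$ shattered functions satisfy $2^{s-1}\le n$. ∎

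Suppose that $\log N=o(n)$, $\log n=o(N)$ and $t=o(n)$. In each example, one of the four ratios $d/n$, $d^*/N$, $L/(Nn)$, $E/(Nn)$ is bounded and the other three tend to zero. Yet the agreement is always $1$. So no ratio in (1.2) can be omitted or replaced by one of smaller order.

The power of $\eta$ is also correct. Suppose that $H$ represents all $N_0\times n_0$ matrices, where $N_0\mid N$ and $n_0\mid n$. Divide $A$ into an $N_0\times n_0$ array of equal blocks, and represent the majority sign of each block, repeating functions and points. Khintchine's inequality gives
$$\mathbb E\operatorname{agr}_L(A)\ge\frac12+c\sqrt{\frac{N_0n_0}{Nn}}.$$
By the bounded differences inequality, the agreement is concentrated within $O(1/\sqrt{Nn})$ of its mean. Apply this to the four examples of size $N_0\times n_0$, with $N_0=N$ in (a) and $n_0=n$ in (b). The advantages over $1/2$ are at least constant multiples of $\sqrt{d/n}$, $\sqrt{d^*/N}$, $\sqrt{L/(Nn)}$ and $\sqrt{E/(Nn)}$, respectively.

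## 3 Application: $H=B_{X^*}$

In this section $X$ is a real normed space of dimension $m\ge1$, $\Omega=B_X$ and $H=B_{X^*}$. Passing to the dual class amounts to replacing $X$ by $X^*$.

For $m=n$, the known general results [10, 11] require $N\ge C(\delta)n\log n$, with $L$ below the level at which a proportion of $n$ points can be shattered. The logarithm comes from the bound $(CL)^n$ for the size of a $1/L$-net of $B_X$. In Hilbert space, $N\ge Cn$ was shown to suffice for margins in [9], and $N\ge C(\delta)n$ for weak representations in [11]. Removing the logarithm for general $X$ was posed as a problem in [11, Section 3].

Inserting the same net into Theorem 1 would again cost a factor $\log L$. The next theorem avoids this loss.

**Theorem 3.** *For $H=B_{X^*}$ and $d^*\ge1$, Theorem 1 holds with $E=m\min\{d,d^*\}$, after an increase of the absolute constant $C_0$.*

We first show that the dual dimension controls volumes, with no logarithmic dependence on the scale. The reason is that $B_{X^*}$ is star-shaped, so a periodic function of a randomly dilated functional detects large and small differences alike.

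**Lemma 6.** *Let $\sigma>0$, $0<\beta\le1$ and $d^*\ge P^*(H,\theta\sigma/\pi)$. For every finitely supported probability measure $\nu$ on $B_{X^*}$, the set*
$$S_\nu=\{z\in2B_X:\ \nu(h:|h(z)|>\sigma)\le\beta\}$$
*has volume at least $\exp(-Cd^*\lambda(\beta))\operatorname{vol}(B_X)$.*

**Proof.** For $x\in B_X$, define a function on $B_{X^*}\times\{0,1\}$ by
$$f_x(h,0)=\cos(\pi h(x)/\sigma),\qquad f_x(h,1)=\sin(\pi h(x)/\sigma).$$
A set that is $\theta$-shattered by these functions has at most $d^*$ points in each copy of $B_{X^*}$. Let $\tilde\nu$ be the law of $(th,b)$, where $h$ has law $\nu$, $t$ is uniform in $[0,1]$, $b$ is uniform in $\{0,1\}$, and the three are independent. Lemma 2 gives $Y\subset B_X$ with $\log|Y|\le Cd^*\lambda(\beta)$ such that each $x\in B_X$ has some $y\in Y$ with
$$\tilde\nu(|f_x-f_y|>2\theta)\le\beta/4.$$

We have $|e^{i\pi s}-1|\ge1$ exactly when $s\in[\frac13,\frac53]+2\mathbb Z$. So if $|w|\ge1$, then $|e^{i\pi tw}-1|\ge1$ for at least half of all $t\in[0,1]$. Apply this with $w=h(x-y)/\sigma$. For each such $t$, the functions $f_x$ and $f_y$ differ by at least $1/\sqrt2>2\theta$ at $(th,0)$ or at $(th,1)$. Consequently
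$$\tfrac14\,\nu(h:|h(x-y)|>\sigma)\le\beta/4.$$
Thus $B_X\subset Y+S_\nu$, and the claim follows. ∎

The next proof follows the volumetric scheme of [11, Theorem 4], in which a law of large numbers shows that a ball in the product space has large volume. That argument samples from the uniform measure on $B_X$. We use a measure obtained by duality.

**Theorem 4.** *Let $d\ge\max\{1,P(H,c_0/L)\}$ and $d^*\ge P^*(H,c_0/L)$ be integers, let $0<\alpha\le1$, and put $k=k(\alpha)$. Then*
$$\log M_k(\theta/L,\alpha)\le Ck\big(m+d^*\lambda(\alpha)\big).$$

**Proof.** Put $\sigma=\theta/(20L)$ and $\beta=\alpha/32$. Both $\sigma/2$ and $\theta\sigma/\pi$ exceed $c_0/L$. By Lemma 6, all the sets $S_\nu$ have volume at least $\operatorname{vol}(B_X)/K$, where $K=\exp(Cd^*\lambda(\alpha))$. Let $F$ be a finite $(\sigma/2)$-net of $B_{X^*}$ that contains $0$.

Let $\mathcal Q$ be the convex set of probability measures on $2B_X$ with density at most $K/\operatorname{vol}(B_X)$. We claim that some $\mu\in\mathcal Q$ satisfies
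$$\mu(z:|h(z)|>\sigma)\le2\beta\quad\text{for all }h\in F.\tag{3.1}$$
Otherwise the convex set $\{(\mu(|h|>\sigma))_{h\in F}:\mu\in\mathcal Q\}$ misses the open orthant $(-\infty,2\beta)^F$. Separating the two gives a probability measure $\nu$ on $F$ with
$$\sum_{h\in F}\nu(h)\,\mu(|h|>\sigma)\ge2\beta\quad\text{for all }\mu\in\mathcal Q.$$
But the uniform measure on $S_\nu$ belongs to $\mathcal Q$, and for it the left side is at most $\beta$. This proves the claim.

On $2B_X$, consider the finite class
$$G=\{\min\{1,\theta|h|/\sigma\}:h\in F\}.$$
It contains $0$, and $P(G,\theta)\le P(H,\sigma/2)\le d$. Let $T$ be the set of $z\in(2B_X)^k$ such that each $h\in F$ has $|h(z_j)|>9\sigma$ for at most $\alpha k/2$ indices $j$. Apply Lemma 3(b) with $g'=0$, $t=\theta$ and $2\beta$ in place of $\beta$. Since $9\theta<1$, it follows from (3.1) that $\mu^{\otimes k}(T)\ge1/2$. Hence
$$\operatorname{vol}(T)\ge\tfrac12K^{-k}\operatorname{vol}(B_X)^k.$$

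Choose a maximal $Y\subset(B_X)^k$ for which the translates $y+T$, $y\in Y$, are disjoint. They lie in $(3B_X)^k$, so $|Y|\le2\cdot3^{mk}K^k$. By maximality, each $x\in(B_X)^k$ has some $y\in Y$ with $x-y\in T-T$.

By the choice of $F$, if $z\in T$ and $h\in B_{X^*}$, then $|h(z_j)|\le10\sigma$ for all but $\alpha k/2$ indices. So $x$ and $y$ are $(20\sigma,\alpha)$-close, and $20\sigma=\theta/L$. ∎

**Proof of Theorem 3.** Transposing $A$ and exchanging $X$ with $X^*$ preserves the agreement. It exchanges $(n,d)$ with $(N,d^*)$. In proving (1.3) we may therefore assume that $E=md$.

For $\alpha\ge\eta/100$ we have $k(\alpha)\le Cd\lambda(\alpha)/\alpha\le Cd/\eta^2\le Cn$, where the last step uses (1.2). Theorem 4 gives
$$\log M_{k(\alpha)}(\theta/L,\alpha)\le C\lambda(\alpha)\Big(\frac{md}\alpha+nd^*\Big).$$
This is (2.2), and the rest of the proof of Theorem 1 applies unchanged. ∎

For the converse direction, note that if $V_+$ and $V_-$ are $\varepsilon$ apart, the function equal to $\pm1$ on $V_\pm$ extends to a $(2/\varepsilon)$-Lipschitz function on $\mathbb R$. Hence
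$$n\le P(H,\varepsilon)\ \text{ or }\ N\le P^*(H,\varepsilon)\quad\Longrightarrow\quad\text{every }A\text{ is represented with constant }2/\varepsilon.\tag{3.2}$$

**Proof of Corollary 1.** Put $N_0=\lfloor\kappa N\rfloor$ and $n_0=\lfloor\kappa n\rfloor$. We may assume that both are positive and that $\kappa\le1$. Take the least $d,d^*\ge1$ allowed in Theorem 3.

If $d\le\kappa n$, $d^*\le\kappa N$ and $L\le\kappa Nn$, then also $m\min\{d,d^*\}\le\kappa Nn$. For small $c$, Theorem 3 then gives (1.3). If $d>\kappa n$ or $d^*>\kappa N$, then (3.2) represents all $N_0\times n_0$ matrices with constant $2L/c_0$.

Finally, suppose that $L>\kappa Nn$. Choose unit vectors $x$ and $h$ with $h(x)=1$. For $0\le i<N_0$ and $0\le j<n_0$, put $h_i=2^{-i/N_0}h$ and $x_j=2^{-j/(N_0n_0)}x$. The numbers $h_i(x_j)$ are $1/(3N_0n_0)$-separated. So every $N_0\times n_0$ matrix is represented with constant $6N_0n_0\le6L$. ∎

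Now let $m=n$, and suppose that $d=\max\{1,P(H,c_0/L)\}\le c(\eta)n$, as in (1.1). An Auerbach basis is $(2/n)$-shattered, so necessarily $L\le n$. For any admissible $d^*\ge1$, both $L/(Nn)$ and $m\min\{d,d^*\}/(Nn)$ are then at most $d^*/N$. Theorem 3 and (3.2) give
$$\begin{aligned}N&\le P^*(H,2/L)&&\Longrightarrow\quad\text{every }A\text{ is represented with constant }L,\\ N&\ge C(\eta)\max\{1,P^*(H,c_0/L)\}&&\Longrightarrow\quad\text{(1.3) holds.}\end{aligned}\tag{3.3}$$
So in every $n$-dimensional space the threshold for $N$ is the dual dimension, up to constant factors in its value and its scale. We compute it for the classical spaces.

**Corollary 2.** *Let $X=\ell_p^n$ with $1<p<\infty$, let $q=p/(p-1)$, and let $0<\eta\le1/2$. For $1\le L\le c(p,\eta)n^{1/\max\{2,q\}}$, put*
$$N_p(L)=\begin{cases}L^2&\text{if }p\le2,\\ L^p&\text{if }p>2\text{ and }L\le n^{1/p},\\ n\log(eLn^{-1/p})&\text{if }p>2\text{ and }L>n^{1/p}.\end{cases}$$
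*If $N\le cN_p(L)$, every $N\times n$ sign matrix is represented with constant $L$. If $N\ge C(p,\eta)N_p(L)$, then (1.3) holds.*

**Proof.** We estimate the dimensions and apply (3.3). We take $c(p,\eta)\le1$.

*Upper bounds.* Suppose that $z_1,\dots,z_s\in B_p^n$ are $\varepsilon$-shattered. Then there are at least $e^{s/8}$ vectors $(h(z_j))_{j\le s}$ with mutual Euclidean distances at least $\varepsilon\sqrt s/2$. Let $\xi_j$ be independent standard Gaussian variables. Sudakov's inequality [8] states that $\mathbb E\sup_{v\in V}\sum_j\xi_jv_j\ge ca\sqrt{\log|V|}$ for every finite $a$-separated set $V\subset\mathbb R^s$. Since $\ell_p$ has type $\min\{p,2\}$ [8],
$$c\varepsilon s\le\mathbb E\Big\|\sum_j\xi_jz_j\Big\|_p\le C(p)s^{1/\min\{p,2\}}.$$
This and the same argument in $\ell_q^n$ give
$$P(H,c_0/L)\le C(p)L^{\max\{2,q\}},\qquad P^*(H,c_0/L)\le C(p)L^{\max\{2,p\}}.$$
The first bound makes (3.3) applicable when $c(p,\eta)$ is small. The second covers the first two cases.

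In the third case, put $\varepsilon=c_0/L\le n^{-1/p}$, and let $h_1,\dots,h_s\in B_q^n\subset B_2^n$ be $\varepsilon$-shattered by the dual class. Then $B_p^n$ contains at least $e^{s/8}$ points with mutual distances at least $\varepsilon/2$ in the seminorm $|x|_*=(s^{-1}\sum_ih_i(x)^2)^{1/2}$.

A uniform point $Z$ of $Q=[-\varepsilon/8,\varepsilon/8]^n$ has $\mathbb E|Z|_*^2\le\varepsilon^2/192$. So $\{z\in Q:|z|_*<\varepsilon/4\}$ has volume at least $\frac12(\varepsilon/4)^n$. Its translates by the separated points are disjoint. They lie in $2B_p^n$, whose volume is at most $(Cn^{-1/p})^n$. Hence $s\le Cn\log(eLn^{-1/p})$.

*Lower bounds.* Let $p\le2$, and take a power of two $s$ with $L^2/2<s\le L^2\le n$. Let $w_1,\dots,w_s$ be the rows of an $s\times s$ Hadamard matrix, padded with zeros, and put $h_i=s^{-1/q}w_i\in B_q^n$. For any signs $\sigma_i$, the point $x=s^{-1/2-1/p}\sum_i\sigma_iw_i$ lies in $B_p^n$ and satisfies $h_i(x)=\sigma_i/\sqrt s$. Thus $P^*(H,2/L)\ge L^2/2$.

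Let $p>2$ and $s=\min\{n,\lfloor L^p\rfloor\}$. The first $s$ coordinate functionals are shattered by the points $s^{-1/p}(\pm1,\dots,\pm1,0,\dots,0)$. Thus $P^*(H,2/L)\ge s$.

For larger $L$ we use the classical device of reading digits with a periodic function. Let $b\ge1$ be an integer with $\gamma=4^{-b}n^{-1/p}\ge2/L$. For $1\le i\le n$ and $1\le r\le b$, put $h_{ir}(x)=4^{r-b}x(i)$. Given signs $\sigma_{ir}$, define $x\in B_p^n$ by $x(i)=n^{-1/p}\sum_{r=1}^b\sigma_{ir}4^{-r}$. Then
$$h_{ir}(x)\in\gamma\big(4\mathbb Z+\sigma_{ir}+[-\tfrac13,\tfrac13]\big).$$
The sets corresponding to the two signs are $4\gamma/3$ apart, so $P^*(H,2/L)\ge nb$. Together with the previous bound, this gives $P^*(H,2/L)\ge cN_p(L)$. ∎

In particular, fix $2<p<\infty$ and let $L$ be any small fixed multiple of $\sqrt n$. The shattering condition in (1.1) holds, and the whole cube is not represented. Nevertheless, for large $n$, *every* subset of the cube with at most $c(p)n\log n$ elements is represented without errors. So the logarithm in [10, 11] cannot be removed in general. By (3.3), it can be removed precisely when the dual dimension at scales of order $1/L$ is $O(n)$.

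## 4 Concluding Remarks

Theorem 1 says that a class can reproduce typical problems for only four reasons. It may shatter many points, its dual may shatter many functions, $\phi$ may be able to store the whole matrix, or a few points may be able to store it. For binary classes the last possibility has an exact combinatorial form. Let $N,n\ge2$, $2\lceil\log_2N\rceil\le d\le cn$ and $1+\log_2n\le d^*\le cN$. Consider the binary classes of VC dimension at most $d$ and dual VC dimension at most $d^*$ that represent every $N\times n$ sign matrix. By Theorem 1 and Proposition 1(d), the smallest domain of such a class has size $2^{\Theta(Nn/d)}$.

We leave three questions open. We do not know whether the factor $\log^4(1/\eta)$ in (1.2) can be removed. We do not know how far beyond dimension $\max\{N,n\}$ the alternative of Corollary 1 persists. Finally, the representations of $n\log n$ concepts in $\ell_p^n$ use an oscillating $\phi$, so they do not determine the threshold when $\phi$ must be the margin function.
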